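# OPTIMAL ASYMPTOTIC ERROR CONSTANTS FOR DETERMINISTIC METHODS THAT REUSE MATRIX FACTORS IN HIGH DIMENSION

Claude

*Autonomous unpublished manuscript*

**Abstract**

A factorized Jacobian can serve for several inexact Newton steps on an equation $F(z)=0$. Forsgren showed that $p$ evaluations of $F$ and $F'$, one factorization and $2^p-1$ solves give order $2^p$. We determine how far this can be improved for problems with a Lipschitz continuous Jacobian and a nonsingular solution, in the Euclidean norm. We consider deterministic methods that access the initial Jacobian only through products and solves, with transposed products counted as solves. The dimension is assumed large compared with the number of operations.

For every fixed budget of evaluations, factorizations and solves, a suitable schedule of Forsgren's steps has the smallest worst-case error, up to a factor that tends to one as the initial error tends to zero. For the budget above, the optimal normalized error constant $\gamma_p$ is given by $\gamma_1=1/2$ and $\gamma_{p+1}=\gamma_p+\gamma_p^2/2$, and it grows doubly exponentially. One more evaluation reduces it to $1/2$. Exactly $p-1$ more solves are needed to reduce it to the constant $2^{1-2^p}$ of Newton's method.

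## 1. Introduction

We study how accurately a system of equations

$$F(z)=0 \tag{1.1}$$

can be solved from a good initial point $z_0$, when both the evaluations of $F$ and the linear algebra are limited. Our setting is the following.

**Assumption 1.1.** The map $F:\mathbb R^n\to\mathbb R^n$ has a Jacobian that is Lipschitz continuous with constant $L$, and a zero $z^*$ with $F'(z^*)$ nonsingular. We write $K=L\|F'(z^*)^{-1}\|$.

Errors are measured in units of $1/K$, so the initial error is $\epsilon=K\|z_0-z^*\|$. To leading order, $p$ Newton steps leave an error of at most $2^{1-2^p}\epsilon^{2^p}$, at the cost of $p$ factorizations. The simplified Newton method reaches the same order with one factorization and $2^p-1$ solves, but it evaluates $F$ before every solve. See Traub [14], Shamanskii [12], Ortega and Rheinboldt [11] and Brent [2].

Forsgren [6] combines the two savings in an inexact Newton method [4]. If $F'(z_{k'})$ is the most recently factorized Jacobian, his step with $m_k$ solves is

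$$
\begin{aligned}
F'(z_{k'})d_{k,0}&=-F(z_k),\\
F'(z_{k'})d_{k,i}&=\bigl(F'(z_{k'})-F'(z_k)\bigr)d_{k,i-1},\qquad i=1,\dots,m_k-1,\\
z_{k+1}&=z_k+d_{k,0}+\dots+d_{k,m_k-1}.
\end{aligned}\tag{1.2}
$$

A *$p$-cycle* has $k'=0$ and $m_k=2^k$ for $k=0,\dots,p-1$. It uses $p$ evaluations of $F$ and $F'$, one factorization and $2^p-1$ solves. For $z_0$ near $z^*$, [6, Theorem 3.1] gives

$$\|z_p-z^*\|\le M^{2^p-1}\|z_0-z^*\|^{2^p} \tag{1.3}$$

with $M=C+8K$, where $C$ is the constant of quadratic convergence of Newton's method. That a growing number of inner iterations can restore quadratic convergence goes back to Sherman [13].

Three remarks in [6] motivate our work. The choice $m_k=2^k$ is the smallest for which the proof there works. The method is expected to behave like the simplified Newton method for an equal number of solves. It is not expected to attain the constant of Newton's method.

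We settle the corresponding worst-case questions for the deterministic methods of Definition 3.1, in sufficiently high dimension. These methods may choose their points and right-hand sides freely, and may store and process all results. Theorems 2.1 and 3.1 show that, for any fixed schedule of operations, none of them improves on the leading term of the worst-case error of (1.2) as $\epsilon\to0$.

Optimizing the schedule then gives the best error for each budget. Let

$$\gamma_1=\tfrac12,\qquad \gamma_{p+1}=\gamma_p+\tfrac12\gamma_p^2 . \tag{1.4}$$

With one factorization, Theorem 4.1 includes the following cases.

| Evaluations | Solves | Optimal worst-case error as $\epsilon\to0$ |
|---|---|---|
| $p$ | $2^p-1$ | $\gamma_p\,\epsilon^{2^p}$ |
| $p+1$ or more | $2^p-1$ | $\frac12\,\epsilon^{2^p}$ |
| $p$ | $2^p+p-2$ or more | $2^{1-2^p}\epsilon^{2^p}$ |

The first row is attained by the $p$-cycle, and no other schedule within that budget has order $2^p$. Since $\gamma_p>1.01^{2^p}$ for $p\ge7$, using the fewest evaluations and the fewest solves together has a doubly exponential price. In the same limit, the best $M$ in (1.3) that is valid for all $p$ is $\gamma_6^{1/63}K\approx1.02005K$.

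Sharp error bounds for Newton's method itself are classical, see Gragg and Tapia [7]. Bounds on the order of whole classes of methods are due to Brent, Winograd and Wolfe [3] and Woźniakowski [15]. For lower bounds on the number of evaluations, see Arjevani, Shamir and Shiff [1], and Yudin and Gasnikov [16]. These lower bounds treat linear algebra as free. Nemirovsky [9] counts matrix-vector products, but for linear equations.

Two recent papers are closer to ours. Jang and Ryu [8] show that derivatives do not improve even the leading constant of the Picard iteration for contractions. They count one resource, and their initial point is far from the solution. Zhang et al. [17] count gradients and Hessians separately in convex minimization, with global bounds that are tight up to logarithms. We know of no published lower bound that gives the local error constant under joint limits on evaluations and solves.

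We use the resisting-oracle technique of Nemirovsky and Yudin [9, 10], in which the problem is built while the method runs. The difficulty is to make each solve and each linearization as inaccurate as the Lipschitz condition permits, on a single problem, with the errors pointing in the same direction.

All norms are Euclidean or induced by the Euclidean norm. We write $B(c,R)$ for a closed ball, $P_S$ for the orthogonal projector onto a subspace $S$, and $a\sim b$ if $a/b\to1$ as $\epsilon\to0$.

## 2. An error bound for an arbitrary schedule

A translation and a scaling of $z$ reduce Assumption 1.1 to the following class.

**Definition 2.1. (Problem class)** For $0<\epsilon<1$, the class $\mathcal P_n(\epsilon)$ consists of the maps $F$ that satisfy Assumption 1.1 with $K\le1$ and $\|z^*\|\le\epsilon$. The initial point is $z_0=0$.

Any other zero of $F$ is at distance at least $2$ from $z^*$, so $z^*$ is determined by $F$.

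**Definition 2.2. (Schedule)** A schedule $\sigma$ of length $p\ge0$ consists of positive integers $m_0,\dots,m_{p-1}$ and a set $\mathcal R\subseteq\{0,\dots,p-1\}$, with $0\in\mathcal R$ if $p>0$. For each $k$, let $k'$ be the largest element of $\mathcal R$ with $k'\le k$. Define $T_\sigma(t_0)=t_p$ by

$$
t_{k+1}=\begin{cases}\frac12t_k^2, & k\in\mathcal R,\\[2pt] t_{k'}^{m_k}\,t_k+\frac12t_k^2, & k\notin\mathcal R.\end{cases}\tag{2.1}
$$

The set $\mathcal R$ lists the iterations that contain a factorization. The function $T_\sigma$ is a polynomial with nonnegative coefficients. If $0\le t_0\le1/2$, induction gives

$$t_{k+1}\le\tfrac32t_0t_k\le t_k . \tag{2.2}$$

A majorization argument shows that (2.1) bounds the errors of (1.2).

**Theorem 2.1.** *Let $\epsilon\le1/5$, $\lambda=1/(1-3\epsilon)$ and $F\in\mathcal P_n(\epsilon)$. For every schedule $\sigma$ of length $p$, the iterates (1.2) are well defined and*

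$$\|z_p-z^*\|\le\lambda^{-1}T_\sigma(\lambda\epsilon).$$

**Proof.** Multiplying $F$ by $F'(z^*)^{-1}$ does not change the iterates, so we may assume that $F'(z^*)=I$ and $L\le1$. Let $e_k=\|z_k-z^*\|$, and define $t_k$ by (2.1) with $t_0=\lambda\epsilon\le1/2$. We prove $\lambda e_k\le t_k$ by induction. This holds for $k=0$. If it holds up to $k$, then $e_{k'},e_k\le\epsilon$ by (2.2).

Put $A=F'(z_{k'})$ and $E=I-A^{-1}F'(z_k)$. Then $\|A^{-1}\|\le1/(1-\epsilon)$ and

$$\|E\|\le\frac{e_{k'}+e_k}{1-\epsilon}\le\frac{2\epsilon}{1-\epsilon}. \tag{2.3}$$

Hence $Q=\sum_{i<m_k}E^iA^{-1}$ satisfies $\|Q\|\le\lambda$. We have $z_{k+1}=z_k-QF(z_k)$ and $QF'(z_k)=I-E^{m_k}$, so that

$$z_{k+1}-z^*=E^{m_k}(z_k-z^*)+Q\bigl(F'(z_k)(z_k-z^*)-F(z_k)\bigr).$$

The vector multiplied by $Q$ has norm at most $e_k^2/2$. Therefore

$$\lambda e_{k+1}\le\|E\|^{m_k}t_k+\tfrac12t_k^2 .$$

If $k\in\mathcal R$, then $E=0$. Otherwise $t_k\le t_{k'+1}\le\frac12\lambda\epsilon\,t_{k'}$, and (2.3) gives

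$$\|E\|\le\frac{1/\lambda+\epsilon/2}{1-\epsilon}\,t_{k'}\le t_{k'}.$$

In both cases $\lambda e_{k+1}\le t_{k+1}$. ∎

## 3. A lower bound for deterministic methods

A method that can read all of $F'(z_0)$ and compute without charge can do its own factorizations. To count solves, we must therefore specify how this matrix is accessed.

**Definition 3.1. (Method)** A method performs a finite sequence of the following operations, starting with an evaluation at $z_0$, and then returns a point $\hat z$.

- An *evaluation* at $z$ gives $F(z)$ and all entries of $F'(z)-F'(z_0)$.
- A *product* with $x$ gives $F'(z_0)x$.
- A *solve* takes a vector $y$ and the coefficients of a linear combination $A$ of the Jacobians at points already evaluated. It gives $A^Ty$, and it either gives $A^{-1}y$ and $A^{-T}y$ or reports that $A$ is singular. The first solve with each combination is also called a *factorization*.

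Each choice, including that of $\hat z$, is an arbitrary deterministic function of $n$, $\epsilon$ and the earlier results. Limits on the numbers of operations apply whatever results are received.

The definition covers (1.2), Krylov methods preconditioned by any of the stored factorizations, and secant updates applied on top of these.

An *iteration* of a run is a maximal group of solves with no evaluation between them. The *schedule of the run* records the number $m_k$ of solves in iteration $k$ and the set $\mathcal R$ of iterations that contain a factorization. Its length is at most the number of evaluations.

The hard problem will receive one nonlinear term per iteration. The next lemma provides these terms. Its ingredients are a multidimensional form of complex squaring and the standard logarithmic cutoff.

**Lemma 3.1.** *There is an absolute constant $C_0$ with the following property. Let $u$ be a unit vector and $P$ an orthogonal projector with $Pu=u$. Let $c$ satisfy $Pc=tu$ with $t>0$, and let $\ln\Lambda\ge1$. Then there is a $C^\infty$ map $h:\mathbb R^n\to\operatorname{range}(P)$ such that*

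*(i) $h(z)=0$ if $\|Pz\|\le t/(2\Lambda)$ or $\|z-c\|\ge3\Lambda t$;*

*(ii) $h(z)=\frac12t^2u+tP(z-c)$ on $B(c,t/(2\Lambda))$;*

*(iii) $\|h''(z)\|\le\Gamma$ for all $z$, where $\Gamma=(1+C_0/\ln\Lambda)^3$.*

**Proof.** Let

$$g_0(z)=(u^Tz)Pz-\tfrac12\|Pz\|^2u .$$

Write $Pz=\xi u+x$ and $Pw=\eta u+y$ with $x,y\perp u$. Then $g_0'(z)w=(\xi\eta-x^Ty)u+\xi y+\eta x$, and

$$\|g_0'(z)w\|^2=\xi^2\eta^2+(x^Ty)^2+\xi^2\|y\|^2+\eta^2\|x\|^2\le\|z\|^2\|w\|^2 .$$

As $g_0$ is quadratic, $\|g_0''\|\le1$. Its linearization at $c$ is $l(z)=\frac12t^2u+tP(z-c)$.

Fix a smooth $\omega:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,-1]$ and $0$ on $[0,\infty)$. For an affine subspace $V$ and $R>0$, let $d=\operatorname{dist}(z,V)$ and

$$\chi_{V,R}(z)=\omega\!\left(\frac{\ln(d/R)}{\ln\Lambda}\right),$$

with the value $1$ on $V$. This function is smooth. It equals $1$ for $d\le R/\Lambda$ and $0$ for $d\ge R$. With $C_1=\max|\omega'|+\max|\omega''|$, its first two derivatives are bounded by $C_1/(d\ln\Lambda)$ and $C_1/(d^2\ln\Lambda)$.

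Suppose that $\|g''\|\le\beta$, and that $g$ and $g'$ vanish on $V$. Then $\|g'\|\le\beta d$ and $\|g\|\le\beta d^2/2$. By the product rule, the second derivatives of $\chi_{V,R}\,g$ and $(1-\chi_{V,R})g$ are bounded by $\beta(1+C_0/\ln\Lambda)$, where $C_0=3C_1$.

We use this estimate three times. Noting that $c-tu\in\ker P$, define

$$
\begin{aligned}
g_1&=(1-\chi_{\ker P,\;t/2})\,g_0,\\
g_2&=\chi_{\{c-tu\},\;2\Lambda t}\,g_1,\\
h&=l+(1-\chi_{\{c\},\;t/2})(g_2-l).
\end{aligned}
$$

On $B(c,t/2)$ we have $g_2=g_0$, so $g_2-l$ and its derivative vanish at $c$. This proves (iii). Property (ii) is immediate. The points in (i) lie outside $B(c,t/2)$, where $h=g_2$, and $g_2$ vanishes at them. ∎

We can now show that (2.1) is also a lower bound.

**Theorem 3.1.** *There is a function $\kappa(\epsilon)\in(0,1)$, with $\kappa(\epsilon)=1-O(1/\ln(1/\epsilon))$, for which the following holds. Let $\epsilon\le1/100$. Consider a method that performs at most $N$ operations, of which at most $f$ are factorizations, in dimension $n\ge13N(f+1)$. Then there is a $C^\infty$ map $F\in\mathcal P_n(\epsilon)$ such that*

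$$\|\hat z-z^*\|\ge T_\sigma(\kappa\epsilon),$$

*where $\sigma$ is the schedule of the run on $F$. This remains true if evaluations also give all derivatives of order two and higher.*

**Proof.** Let $\Lambda=(12\epsilon)^{-1/2}$, so that $\ln\Lambda\ge1$. With $\Gamma$ from Lemma 3.1, put

$$\theta=\frac{1-2\epsilon}{\Gamma},\qquad a_0=\frac{\epsilon}{1+4\epsilon},\qquad\kappa=\frac{\theta}{1+4\epsilon}.$$

*Step 1: The data.* The problem will be $F(z)=Jz-H(z)$, with $J$ orthogonal and $H'(0)=0$. During the run, $J$ is defined only as an isometry from a subspace $X$ onto a subspace $Y$, and $H$ is a provisional smooth map. We also keep

- a point $c$, with residual $r=H(c)-Jc$;
- a set $\mathcal B$ on which $H$ is affine, with derivative $\Delta$;
- a subspace $S$, an orthogonal matrix $\Omega$ and a number $\rho\ge0$.

They will always satisfy

$$c\in X\cap\mathcal B,\qquad r\perp Y,\qquad \Delta v=\rho\,\Omega P_Sv\quad\text{for all }v\perp X. \tag{3.1}$$

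Initially $X=Y=S=\{0\}$, $c=0$, $\mathcal B=\mathbb R^n$, $\Delta=0$, $\Omega=I$ and $\rho=0$. The map $H$ is a constant vector of norm $a_0$.

*Step 2: The moves.* We enlarge $X$ and $Y$ in three ways.

(a) *Forward extension by $x$.* If $x\notin X$, we map its normalized component orthogonal to $X$ to a unit vector orthogonal to $Y$ and $r$.

(b) *Backward extension by $y$*, allowed when $y\perp r$. If $y\notin Y$, we make its normalized component orthogonal to $Y$ the image of a unit vector orthogonal to $X$.

(c) *Advance along a unit vector $v\perp X$*, allowed when $r\ne0$. We set $Jv=r/\|r\|$ and replace $c$ by $c+\|r\|v$.

Moves (a) and (b) leave $r$ unchanged and preserve (3.1). After (c), the residual is $\|r\|\Delta v$, provided that $c$ stays in $\mathcal B$. We use two kinds of advance. A *terminal* advance has $v\perp X+S$, and the new residual is zero. A *regular* advance for a vector $y$ has

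$$v\in S,\qquad v\perp X,\qquad\Omega v\perp Y+\operatorname{span}\{r,y\}. \tag{3.2}$$

Its new residual is $\rho\|r\|\Omega v$, which is orthogonal to $y$ and to the new $Y$. Thus both kinds preserve (3.1). Steps 5 and 6 verify that $c$ stays in $\mathcal B$ and that the required vectors exist.

*Step 3: The answers.* For a product with $x$, we extend forward by $x$ and return $Jx$. For an evaluation at $z$, we extend forward by $z$ and return $Jz-H(z)$ and the derivatives of $-H$ at $z$. All evaluated points therefore lie in $X$.

For a solve with $A$ and $y$, we proceed as follows.

1. If $r\ne0$, we advance. The advance is terminal if the solve is a factorization, and regular for $y$ otherwise.
2. If the solve is a factorization, then now $r=0$. We extend forward by a basis of $S$, and backward by a basis of the span of the values of $H$.
3. In every case we now have $y\perp r$, and we extend backward by $y$.

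The matrix has the form $A=\alpha J-D$, where $D$ is a known combination of the derivatives of $H$ at evaluated points. Since the first use of $A$, the range of $D$ has been contained in $Y$, by item 2. Hence $G=\alpha I-J^{-1}D$ is already determined, and $A=JG$ for every orthogonal completion of $J$. We return $A^Ty=G^TJ^{-1}y$. If $G$ is singular, we report that $A$ is singular. Otherwise we extend forward by $G^{-T}y$ and return

$$A^{-1}y=G^{-1}J^{-1}y,\qquad A^{-T}y=JG^{-T}y .$$

*Step 4: Closing an iteration.* When the method ends iteration $k$, by requesting an evaluation or by stopping, we first change $H$.

Let $a_k$ be the norm of $r$ at the start of the iteration. It is positive, by the initialization and (3.4) below. The first solve of the iteration therefore made an advance, along $u$, say. At that time $X$ contained $c$ and all points evaluated so far. Later advances were orthogonal to $u$. Hence $u^Tc=a_k$, and $u^Tz=0$ for every evaluated point $z$. We choose a projector $P$ and an orthogonal matrix $W$ as follows.

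- If $k\notin\mathcal R$, the iteration made $m_k$ regular advances, so $\|r\|=\rho^{m_k}a_k$. Let $P=uu^T$, and choose $W$ with $Wu=r/\|r\|$.
- If $k\in\mathcal R$, then $r=0$ and $S\subseteq X$, so $\Delta$ vanishes on $X^\perp$. Replace $S$ by a subspace of dimension $6N$ orthogonal to $X$, and let $P=uu^T+P_S$. Choose a new $\Omega$ that maps $\operatorname{range}(P)$ into $Y^\perp$. Put $W=\Omega$ and $\rho=\theta a_k$.

In both cases $Pc=a_ku$, and $Pz=0$ at all evaluated points. Take $h$ from Lemma 3.1 with $t=a_k$, and make the replacements

$$H\leftarrow H+\theta Wh,\qquad\Delta\leftarrow\Delta+\theta a_kWP,\qquad\mathcal B\leftarrow B\bigl(c,a_k/(2\Lambda)\bigr). \tag{3.3}$$

By (i), $H$ is unchanged near every evaluated point, including $0$. All earlier answers therefore remain valid. By (ii), the vector $\frac12\theta a_k^2Wu$ is added to the residual, and this vector is orthogonal to $Y$. Since $u\in X$, the last part of (3.1) also holds in both cases. Finally,

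$$
a_{k+1}=\begin{cases}\frac12\theta a_k^2,&k\in\mathcal R,\\[2pt](\theta a_{k'})^{m_k}a_k+\frac12\theta a_k^2,&k\notin\mathcal R,\end{cases}\tag{3.4}
$$

where $a_{k+1}$ is the norm of the new residual. Thus $t_k=\theta a_k$ satisfies (2.1) with $t_0=\kappa\epsilon$.

*Step 5: The balls are nested.* We argue by induction along the run. In iteration $0$ we have $\mathcal B=\mathbb R^n$. For $k\ge1$, (2.2) and (3.4) give $a_k\le\frac32\epsilon a_{k-1}$ and $\rho\le\epsilon$. In iteration $k$, the point $c$ starts at the center of $\mathcal B$ and moves by at most $a_k(1+\rho+\rho^2+\cdots)\le2a_k$. Moreover,

$$(2+3\Lambda)a_k<4\Lambda a_k\le6\Lambda\epsilon\,a_{k-1}=\frac{a_{k-1}}{2\Lambda}, \tag{3.5}$$

which is the radius of $\mathcal B$. Hence $c$ stays in $\mathcal B$. The support of the next term $h$, and the next ball, lie in $\mathcal B$ as well.

Each term in (3.3) is thus supported where the previous $H$ has zero second derivative. Consequently,

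$$\|H''\|\le\theta\Gamma=1-2\epsilon \tag{3.6}$$

at all times.

*Step 6: The dimension suffices.* When $S$ and $\Omega$ are chosen, $S\perp X$ and $\Omega S\perp Y$. A regular advance occurs only if there has been no factorization since that choice, because a factorization makes $r$ zero until the next choice. An operation other than a factorization raises $\dim X=\dim Y$ by at most three. So (3.2) imposes at most $6(N-1)+2<\dim S$ homogeneous linear conditions on $v\in S$, and they can be met.

In item 2 of Step 3, the forward extensions add at most $6Nf$ dimensions over the whole run. The values of $H$ lie in the span of its initial value and the ranges of the matrices $WP$. The backward extensions in that item therefore add at most $1+N+6Nf$ dimensions. Allowing for one last advance,

$$\dim X\le12Nf+4N+2\le n-6N-1 .$$

This leaves room for all the other choices.

*Step 7: The problem.* Suppose that the method has returned $\hat z$ after $p$ iterations, and that all of them have been closed. Then $\|r\|=a_p$. Choose a unit vector $v\perp X+S$. One of the two points $c\pm a_pv$ is at distance at least $a_p$ from $\hat z$. We make the terminal advance to that point and call it $z^*$. By (3.5), it is an interior point of $\mathcal B$.

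Complete $J$ to an orthogonal matrix and let $F(z)=Jz-H(z)$. This map agrees with all our answers, and $F(z^*)=0$.

It remains to check that $F\in\mathcal P_n(\epsilon)$. We have $\sum_{k\ge1}a_k\le2\epsilon a_0$. Iteration $0$ begins with a factorization, so it contains only one advance. Hence

$$\|z^*\|\le a_0+2\sum_{k\ge1}a_k\le\epsilon,\qquad\|\Delta\|\le\sum_{k\ge0}a_k\le2\epsilon .$$

As $F'(z^*)=J-\Delta$, we obtain $\|F'(z^*)^{-1}\|\le1/(1-2\epsilon)$, and (3.6) gives $K\le1$. The error is at least $a_p=T_\sigma(\kappa\epsilon)/\theta\ge T_\sigma(\kappa\epsilon)$. ∎

Neither $\kappa$ nor $\lambda$ depends on the schedule. Products do not enter $T_\sigma$, so with one factorization the bound holds even if their number is a fixed small fraction of $n$.

## 4. The optimal error constants

Fix positive integers $p$, $f$ and $s$, and let $N\ge p+s$ and $n\ge13N(f+1)$. Consider the methods that use at most $p$ evaluations, $f$ factorizations, $s$ solves and $N$ operations in all. Let $\mathcal E(p,f,s)$ be the infimum of their worst-case errors over $\mathcal P_n(\epsilon)$. The two preceding theorems reduce its leading term to a finite minimization.

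**Lemma 4.1.** *It holds that $\mathcal E(p,f,s)\sim\min_\sigma T_\sigma(\epsilon)$, where $\sigma$ ranges over the schedules of length at most $p$ with $|\mathcal R|\le f$ and $\sum_km_k\le s$.*

**Proof.** For each such schedule, (1.2) is a method within the budget. Conversely, every run within the budget has such a schedule. Theorems 2.1 and 3.1 give

$$\min_\sigma T_\sigma(\kappa\epsilon)\le\mathcal E(p,f,s)\le\min_\sigma T_\sigma(\lambda\epsilon).$$

The minima are over finitely many nonzero polynomials with nonnegative coefficients, and $\kappa,\lambda\to1$. ∎

For one factorization, the minimization can be carried out explicitly. Let $\varphi(b)=b+b^2/2$, and let $\varphi^i$ denote its $i$th iterate.

**Theorem 4.1.** *(i) If $1\le s\le2^p-1$, then*

$$\mathcal E(p,1,s)\sim\gamma_i\,\epsilon^{s+1},\qquad i=p-\lfloor\log_2(2^p-s)\rfloor .$$

*(ii) If $s\ge2^p-1$ and $j=\min\{s-2^p+1,\;p-1\}$, then*

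$$\mathcal E(p,1,s)\sim\varphi^{p-1-j}\bigl(2^{1-2^{j+1}}\bigr)\,\epsilon^{2^p}.$$

*This is attained by $m_k=2^k+1$ for $1\le k\le j$, and $m_k=2^k$ for the other $k$.*

*(iii) If $s=2^p-1$, the $p$-cycle is the only schedule within the budget for which $T_\sigma(\epsilon)=O(\epsilon^{2^p})$.*

**Proof.** Let $\mathcal R=\{0\}$ and $t_0=\epsilon$, and write $t_k\sim b_k\epsilon^{q_k}$. Then $q_1=2$ and $b_1=1/2$. Put $\psi(b)=b^2/2$. By (2.1), an iteration $k\ge1$ is of one of three types:

$$
(q_{k+1},b_{k+1})=\begin{cases}(q_k+m_k,\;b_k),&m_k<q_k\quad\text{(short)},\\(2q_k,\;\varphi(b_k)),&m_k=q_k\quad\text{(critical)},\\(2q_k,\;\psi(b_k)),&m_k>q_k\quad\text{(long)}.\end{cases}\tag{4.1}
$$

For (i), consider a schedule of length $p'\le p$. Its order is at most $s+1$. Equality requires that $m_0=1$, that all $s$ solves are used, and that no iteration is long. If such a schedule has $l$ short iterations, its constant is $\gamma_{p'-l}$.

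Set $q_k=q_{p'}$ for $k>p'$, and let $\delta_k=2^k-q_k$. Then $\delta_1=0$, and a critical iteration doubles $\delta_k$. If iteration $k$ is short, or if $k\ge p'$, then $\delta_{k+1}\ge2\delta_k+1$. Hence

$$2^p-s=\delta_p+1\ge2^{\,l+p-p'},$$

so that $p'-l\ge i$. As the sequence (1.4) increases, the constant is at least $\gamma_i$.

To attain this value, note that $i\ge1$ and begin with an $i$-cycle, which has order $2^i$ and constant $\gamma_i$. A short iteration can raise an order $q$ to any of $q+1,\dots,2q-1$ without changing the constant. At most $p-i$ short iterations therefore give every order from $2^i$ to $2^p-2^{p-i}+1$. By the definition of $i$,

$$2^i\le2^{p-i}(2^i-2)+2\le s+1\le2^p-2^{p-i}+1,$$

which proves (i).

For (ii), the order is at most $2^p$, with equality exactly when there are $p$ iterations and none is short. In that case $q_k=2^k$, so at most $j$ iterations are long. The maps $\varphi$ and $\psi$ are increasing on the positive reals, $\psi<\varphi$, and

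$$\psi(\varphi(b))-\varphi(\psi(b))=\tfrac12b^3>0 .$$

The best choice is therefore to have $j$ long iterations and to place them first. Since $\psi^j(1/2)=2^{1-2^{j+1}}$, this proves (ii).

If $s=2^p-1$, order $2^p$ requires $p$ iterations with $m_k\ge2^k$, and the budget forces equality. This proves (iii). ∎

The growth of $\gamma_p$ comes from the middle case of (4.1). In a critical iteration, the error of the inner iteration and the error of the linearization have the same order, and their constants add. With $p$ evaluations and $2^p-1$ solves, order $2^p$ forces every iteration after the first to be critical.

By (i), one more evaluation removes this effect and gives the constant $1/2$. By (ii), the constant of Newton's method is reached with $p$ evaluations if and only if $s\ge2^p+p-2$. Far fewer extra solves keep the constant bounded. Indeed, $2/\varphi(b)>2/b-1$, so the constant in (ii) is at most $1/2$ once $2^{2^{j+1}}\ge p+3$. About $\log_2\log_2p$ extra solves suffice for this.

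Finally, we treat repeated cycles, as in [6, Corollary 3.1], and the constant $M$ of (1.3).

**Corollary 4.1.** *Let $M_p=\gamma_p^{1/(2^p-1)}$.*

*(i) Under Assumption 1.1, if $K\|z_0-z^*\|\le1/5$, the $p$-cycle satisfies (1.3) in every dimension with*

$$M=\frac{M_pK}{1-3K\|z_0-z^*\|}.$$

*(ii) For every positive integer $l$,*

$$\mathcal E\bigl(lp,\;l,\;l(2^p-1)\bigr)\sim M_p^{\,2^{lp}-1}\epsilon^{2^{lp}} .$$

*The only schedule of this order within the budget consists of $l$ consecutive $p$-cycles.*

*(iii) The largest of the numbers $M_p$ is $M_6\approx1.02005$. Moreover, $\gamma_p>1.01^{2^p}$ for $p\ge7$.*

**Proof.** For the $p$-cycle, (2.1) gives $T_\sigma(t)=\gamma_pt^{2^p}$ exactly. Part (i) follows from Theorem 2.1 after scaling.

For (ii), split a schedule before each iteration in $\mathcal R$. Then $T_\sigma$ is the composition of the polynomials of the parts. By (4.1), a part with $p_i$ iterations and $s_i$ solves has order at most $\min\{2^{p_i},s_i+1\}$. Add empty parts, if necessary, so that there are $l$ in all. The inequality between the arithmetic and geometric means gives $\prod_i(s_i+1)\le2^{lp}$, with equality only if every $s_i=2^p-1$.

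Order $2^{lp}$ then requires every $p_i\ge p$, and hence every $p_i=p$. By Theorem 4.1(iii), each part is a $p$-cycle. Composing $t\mapsto M_p^{2^p-1}t^{2^p}$ a total of $l$ times and applying Lemma 4.1 proves (ii).

For (iii), the values in Table 1 show that $M_p<M_6$ for $p\le5$. For $p\ge6$ we have $\gamma_p>2$, so that $\gamma_{p+1}<\gamma_p^2$ and $M_{p+1}<M_p$. Finally, $\gamma_{p+1}/2\ge(\gamma_p/2)^2$ and $\gamma_7/2>4>1.01^{128}$. ∎

In particular, no method of Definition 3.1 with the budget of a $p$-cycle can guarantee (1.3) with $M=\mu K$ and $\mu<M_p$, in the dimensions considered, for all problems with $K\|z_0-z^*\|$ below a fixed threshold.

## 5. Numerical values and a test problem

Table 1 lists the first values of (1.4).

| $p$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|---|---|
| $\gamma_p$ | 0.5 | 0.625 | 0.82031 | 1.15677 | 1.82583 | 3.49265 | 9.59193 | 55.5945 |
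| $M_p$ | 0.5 | 0.85499 | 0.97210 | 1.00976 | 1.01961 | 1.02005 | 1.01796 | 1.01588 |

Table 1: Optimal constants for $p$ evaluations, one factorization and $2^p-1$ solves.

The cost model in [6] suggests $p=8$ when a factorization costs as much as 1000 solves. For that cycle length, raising the number of solves from 255 to 256 lowers the optimal asymptotic constant from about $55.6$ to $\varphi^6(1/8)\approx0.192$.

The constants can be seen in the experiments of [6]. Problem 4.1 there is $F(z)=2-1/z$ with $z_0=0.49$. The limiting value of $K$ at $z^*=1/2$ is $4$, which gives $\epsilon=0.04$. Table 2 compares the leading term of $T_\sigma(\epsilon)/K$ with the errors reported in [6, Tables 2 and 4].

| Method | Order | Constant | Leading term | Error in [6] |
|---|---|---|---|---|
| Newton, 2 steps | 4 | $1/8$ | 8.00e-08 | 8.00e-08 |
| Simplified Newton, 3 steps | 4 | $1/2$ | 3.20e-07 | 3.10e-07 |
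| 2-cycle | 4 | $5/8$ | 4.00e-07 | 3.81e-07 |
| Newton, 3 steps | 8 | $1/128$ | 1.28e-14 | 1.28e-14 |
| Simplified Newton, 7 steps | 8 | $1/2$ | 8.19e-13 | 7.63e-13 |
| 3-cycle | 8 | $105/128$ | 1.34e-12 | 1.23e-12 |

Table 2: Predicted and reported errors for $F(z)=2-1/z$.

This scalar problem is thus close to a worst case for the step (1.2). Theorem 3.1 shows that, in high dimension, every competing method with the same schedule has a problem that is asymptotically as bad.

## 6. Summary and discussion

For the deterministic methods of Definition 3.1, in high dimension, we have found the leading term of the smallest worst-case error for each fixed budget. It is attained by Forsgren's step with a suitable schedule. Krylov acceleration, reuse of older factorizations and higher derivatives do not improve it. Within its own budget the $p$-cycle is asymptotically optimal, although for large $p$ one more evaluation or a few more solves improve its constant greatly.

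The constants describe the limit $\epsilon\to0$. For large $p$, the leading terms may dominate only when $\epsilon$ is very small, and our $\kappa$ tends to one only logarithmically. The hard problem depends on the method and on $\epsilon$, and its third derivatives are not uniformly bounded. Its initial Jacobian is orthogonal, which is why transposed products are counted as solves. In dense arithmetic, these two operations have about the same cost.

We make no claim of optimality for randomized methods or for smaller problem classes. Two such classes seem worth studying. One has symmetric positive definite Jacobians, where conjugate gradients accelerate the inner iteration, as in Deng and Wang [5]. The other has quadratic $F$, and contains the primal-dual equations of linear programming.
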